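# Directed Orthogonality Within a Constant Factor, with Sharp Stability Bounds for Entropy Methods in Inverse Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jones and Byrne showed that, among smooth convex integral distortions, only those of Bregman form make the minimum distance reconstruction of a function its best approximation within the family of all reconstructions. Here the reconstruction need only be best within a factor $C\ge1$, the integrand need not be smooth or convex, and any continuous pointwise monotone method may be used. When the factor is required for all sets of linear constraints, a necessary and sufficient condition is obtained for every $C$. For each entropy method, the normalized integrands that qualify have a least and a greatest member, given by geometrically weighted Darboux sums of the Bregman integral. Best possible stability constants follow for the power entropies from least squares down to, but excluding, Burg entropy. For Burg entropy, stability fails for every $C>1$. For $C=1$, one constraint set containing the constant function forces both the Bregman form and the minimum distance rule.

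## I. Introduction

Suppose that a real function $R(x)$ is known only through finitely many linear functional values, and that a prior estimate $P(x)$ is available. As the data vary, a reconstruction method produces a family $\boldsymbol T$ of estimates, and it reports the member $\tilde Q$ that agrees with the data observed. If error is measured by a distortion $D$, we would like $\tilde Q$ to minimize $D(R,T)$ over $\boldsymbol T$. This is the principle of directed orthogonality.

Jones and Byrne [1, Theorem 1] considered distortions $D(Q,P)=\int f(Q,P)\,dx$ with $f_y,f_z,f_{yy},f_{zyy}$ continuous and $f_{yy}>0$, the method being minimization of $D(\cdot,P)$. They proved that the principle holds exactly for the distances introduced by Bregman [2]. Narrower classes had been treated by Jones [3]. Csiszár [4] obtained Bregman distances between vectors from axioms on the selection rule. Savage [5], and later [6], [7], identified them as the losses whose expectation is minimized by the mean. Recently Bec, Le Corre, and Garivier [8] showed that, for any nontrivial family of moments, the only $C^2$ Csiszár divergences obeying the principle on all finite spaces are the multiples of cross entropy.

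These results concern exact optimality. For error estimates it is enough to have
$$D(R,\tilde Q)\le C\,D(R,T)\quad\text{for all }T\in\boldsymbol T,$$
as in Céa's lemma for Galerkin methods [9]. We extend the theorem of [1] from $C=1$ to every $C\ge1$. We also remove its smoothness and convexity assumptions, and the assumption that the method comes from $D$.

In Sections III and IV the factor $C$ is required for all constraint sets. Theorem 1 determines the distortions in which a given entropy method has factor $C$. Theorem 2 reduces general pointwise methods to entropy methods. Theorem 3 finds exactly how far the distortion can be from Bregman form for least squares, cross entropy, and the root entropies proposed in [1], and shows that there is no such bound for Burg's method. In Section V we return to $C=1$, where a single constraint set suffices. Theorem 4, proved there, contains [1, Theorem 1].

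Several ingredients have precedents. Expressing a worst-case ratio by one pointwise inequality is familiar from the price of anarchy [10]. The lower bound in Theorem 2 is the Kantorovich constant, which governs the efficiency of wrongly weighted means [11], and its parameter $\kappa$ is a relative condition number of the kind used in [12]. Unweighted lower sums with a bounded number of steps occur in the theory of Fitzpatrick functions [13].

## II. Distortions, Reconstruction Methods and Orthogonality Factors

Let $\Omega$ be a compact subset of Euclidean space with positive measure, and let $\Theta$ be an open interval. A measurable function on $\Omega$ is *admissible* if its values lie in a compact subset of $\Theta$. Functions equal almost everywhere are identified.

A *constraint set* is a finite set $G=\{g_0,\dots,g_K\}$ of bounded measurable functions with $g_0=1$. Its span is denoted by $V$, and the *data* of $R$ are the numbers $\int Rg_k\,dx$. Error is measured by
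$$D(Q,P)=\int f(Q(x),P(x))\,dx. \tag{1}$$

*Condition 1:* The function $f$ is Borel, bounded on compact subsets of $\Theta\times\Theta$, zero on the diagonal, and positive off it.

A *method* is specified by a function $h(y,p)$. For an admissible prior $P$, its family $\boldsymbol T$ consists of the admissible $T$ for which
$$h(T,P)\in V. \tag{2}$$

*Condition 2:* The function $h$ is Borel and bounded on compact subsets of $\Theta\times\Theta$. For each $p$, the function $h(\cdot,p)$ is continuous, strictly increasing, and zero at $p$.

Both conditions are assumed throughout. Two members of $\boldsymbol T$ with the same data coincide, since then $\int(T-T')(h(T,P)-h(T',P))\,dx=0$. In [1], $h=f_y$ and (2) is the Euler–Lagrange equation. As there, we do not require a solution to exist for all data.

*Definition:* The *orthogonality factor* $\Gamma(f,h;G)$ is the least $C\ge1$ such that
$$D(R,\tilde Q)\le C\,D(R,T) \tag{3}$$
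for all admissible $P$, all $\tilde Q,T\in\boldsymbol T$, and all admissible $R$ having the data of $\tilde Q$. It is infinite if there is no such $C$. We put $\Gamma(f,h)=\sup_G\Gamma(f,h;G)$.

Thus $D$ is projective in the sense of [1] when $\Gamma(f,f_y;G)=1$ for some $\Omega$ and $G$.

An *entropy method* has $h(y,p)=j(y)-j(p)$, with $j$ continuous and strictly increasing. If $J'=j$, its *Bregman integrand* is
$$b(y,z)=J(y)-J(z)-(y-z)j(z)=\int_z^y(y-s)\,dj(s). \tag{4}$$
Direct substitution gives
$$b(r,t)=b(r,q)+b(q,t)-(r-q)(j(t)-j(q)). \tag{5}$$
In particular, $b(q,t)+b(t,q)=(t-q)(j(t)-j(q))$.

Two integrands are *comparable* if their ratio off the diagonal is bounded above and away from zero. The word "between" includes the endpoints.

## III. Necessary and Sufficient Conditions for a Given Factor, with Extremal Examples

The following lemma, proved in Appendix I, eliminates the domain and the constraints.

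*Fundamental Lemma:* Let $1\le C<\infty$. Then $\Gamma(f,h)\le C$ if and only if some positive multiple $F$ of $f$ satisfies
$$F(r,q)\le C\,F(r,t)+(r-q)\big(h(t,p)-h(q,p)\big) \tag{6}$$
for all $p,q,r,t\in\Theta$. For necessity it is enough to assume (3) for constraint sets of at most three functions.

Put $\Delta_p(s,z)=|h(s,p)-h(z,p)|$. Inequality (6) is equivalent to requiring
$$\frac{F(y,s)+|y-s|\,\Delta_p(s,z)}{C}\ \le\ F(y,z)\ \le\ C\,F(y,s)+|y-z|\,\Delta_p(s,z) \tag{7}$$
for all $p,y,z$ and all $s$ between $y$ and $z$. Indeed, the two halves of (7) are (6) with $(r,q,t)=(y,s,z)$ and $(y,z,s)$. In the remaining case of (6), $r$ is between $q$ and $t$. The right half of (7), with $s=y=r$ and $z=q$, then gives $F(r,q)\le|r-q|\Delta_p(r,q)\le|r-q|\Delta_p(t,q)$, which suffices.

For an entropy method, $\Delta_p(s,z)$ equals $\Delta(s,z)=|j(s)-j(z)|$. A *chain* from $z$ to $y$ is a finite monotone sequence $z=s_0,s_1,\dots,s_n=y$, with repetitions allowed. Taking extrema over all such chains, define
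$$L_C(y,z)=\sup\sum_{i=1}^n C^{-i}\,|y-s_i|\,\Delta(s_i,s_{i-1}), \tag{8}$$
$$U_C(y,z)=\inf\sum_{i=1}^n C^{\,i-1}\,|y-s_{i-1}|\,\Delta(s_i,s_{i-1}). \tag{9}$$
We call the sums in (8) and (9) lower and upper sums.

*Theorem 1:* Let $h$ be an entropy method and let $C\ge1$. Then $\Gamma(f,h)\le C$ if and only if a positive multiple $F$ of $f$ satisfies (7). Every such $F$ obeys
$$L_C\le F\le U_C .$$
Both $L_C$ and $U_C$ themselves satisfy Condition 1 and (7), so neither bound can be improved at any point. For $C=1$, both equal $b$.

*Proof:* The first assertion is the lemma. Iterating the two halves of (7) along a chain, and using $F(y,y)=0$, gives the bounds on $F$.

For $C=1$, the sums are the Darboux sums of the Stieltjes integral (4). Hence $L_1=U_1=b$, and for $C\ge1$ and $y\ne z$,
$$0<L_C\le b\le U_C\le|y-z|\,\Delta(y,z).$$
Writing $s_i=y+\theta_i(z-y)$ exhibits $L_C$ as a supremum, and $U_C$ as an infimum, of continuous functions. Both therefore satisfy Condition 1.

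Let $s$ be between $y$ and $z$. Placing $z$ in front of a chain from $s$ to $y$ proves the left half of (7) for $L_C$ and the right half for $U_C$. Since every chain has a first step, it also gives
$$U_C(y,z)=\inf_s\big[\,|y-z|\,\Delta(s,z)+C\,U_C(y,s)\big]. \tag{10}$$

For the other halves, take a chain from $z$ to $y$ and choose $k$ with $s$ between $s_{k-1}$ and $s_k$. Split the $k$th term of each sum by writing $\Delta(s_k,s_{k-1})=\Delta(s,s_{k-1})+\Delta(s_k,s)$.

In the upper sum, the part preceding $s$ is at least $|y-s|\Delta(s,z)$. The rest is at least the upper sum of the chain $s,s_k,\dots,s_n$, whose coefficients are no larger. Thus
$$U_C(y,z)\ge|y-s|\Delta(s,z)+U_C(y,s).$$
In the lower sum, the part preceding $s$ is at most $|y-z|\Delta(s,z)$. The rest is at most the lower sum of $s,s_k,\dots,s_n$, whose coefficients are no smaller. Thus
$$L_C(y,z)\le|y-z|\Delta(s,z)+L_C(y,s).$$
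Since $C\ge1$, these imply the remaining halves of (7). Q.E.D.

For a general method put
$$\kappa=\sup\{\Delta_p(s,z)/\Delta_{p'}(s,z):\ s\ne z,\ p,p'\in\Theta\}. \tag{11}$$
Entropy methods are exactly those with $\kappa=1$. We shall use the elementary fact that, for $C\ge1$,
$$\tfrac12\xi^2\le\tfrac12C(\xi-\zeta)^2+a\xi\zeta\ \text{ for all real }\xi,\zeta\quad\Longleftrightarrow\quad|a-C|\le\sqrt{C(C-1)}. \tag{12}$$
The endpoints of this interval of values of $a$ are positive and have ratio $(\sqrt C+\sqrt{C-1})^2$. That ratio equals $\kappa$ when $C=(\kappa+1)^2/(4\kappa)$.

*Theorem 2:* Fix $p_0\in\Theta$, and let $\Gamma_0$ be the factor of $f$, over all constraint sets, for the entropy method with $j=h(\cdot,p_0)$. Then $\Gamma(f,h)$ is finite if and only if $\kappa$ and $\Gamma_0$ are finite, and in that case
$$\max\Big\{\frac{(\kappa+1)^2}{4\kappa},\ \Gamma_0\Big\}\le\Gamma(f,h)\le\kappa^2\,\Gamma_0 .$$

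*Proof:* Setting $p=p_0$ in (6) gives $\Gamma_0\le\Gamma(f,h)$. We show in Appendix II that (6) implies $\kappa\le(\sqrt C+\sqrt{C-1})^2$, which is the other lower bound.

Conversely, suppose that $F$ satisfies (7) for $p=p_0$ with constant $\Gamma_0$. Since $\kappa^{-1}\Delta_{p_0}\le\Delta_p\le\kappa\Delta_{p_0}$, the function $F/\kappa$ satisfies (7) for every $p$ with constant $\kappa^2\Gamma_0$. Q.E.D.

When the method minimizes the distortion itself, as in [1], the number $\kappa$ alone decides whether the factor is finite.

*Corollary:* Let $f$ be strictly convex and differentiable in $y$, and let $h=f_y$. Then $\Gamma(f,h)$ is finite if and only if $\kappa$ is finite. In that case
$$\frac{(\kappa+1)^2}{4\kappa}\le\Gamma(f,h)\le\kappa^2\qquad\text{and}\qquad\kappa^{-1}b\le f\le\kappa b,$$
where $b$ is the Bregman integrand of $j=f_y(\cdot,p_0)$.

*Proof:* Condition 2 follows from convexity and Condition 1. We have $f(y,z)=\int_z^y(y-\xi)\,d_\xi h(\xi,z)$, which gives the comparison with $b$. Splitting this integral at $s$ gives
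$$\kappa^{-1}\big[f(y,s)+|y-s|\Delta_p(s,z)\big]\le f(y,z)\le\kappa\big[f(y,s)+|y-z|\Delta_p(s,z)\big].$$
So $f/\kappa$ satisfies (7) with $C=\kappa^2$. The rest is Theorem 2. Q.E.D.

Neither bound on the factor can be improved for any $\kappa>1$, even within the smooth class of [1]. In the next two examples $\Theta=(0,\infty)$, $h=f_y$, and (11) takes the prescribed value $\kappa$.

*Example 1:* Let $\chi$ and $\omega$ be smooth and nonnegative, with maximum 1, supported in $[3,3+\epsilon]$ and $[1,2]$ respectively. Put
$$f(y,z)=\int_z^y(y-s)\big[1+(\kappa-1)\chi(s)\omega(z)\big]\,ds .$$
The second term contributes only when $y-z\ge1$. Hence $1\le2f/(y-z)^2\le\gamma$, where $\gamma=1+2(\kappa-1)\epsilon$.

Let $C=(\kappa+1)^2/(4\kappa)$, and write the interval in (12) as $[\lambda,\kappa\lambda]$. The difference quotients of $h(\cdot,p)$ lie in $[1,\kappa]$. By (12) with $\xi=r-q$ and $\zeta=t-q$, the function $f/(\gamma\lambda)$ satisfies (6) with constant $\gamma C$. The lower bound is therefore approached as $\epsilon\to0$.

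*Example 2:* Let $f(y,z)=m(z)[y\ln(y/z)+z-y]$ with $m(z)=\kappa^{\sin^2(\ln z)}$, so that $h(y,p)=m(p)\ln(y/p)$. Suppose that $f/\lambda$ satisfies (6).

Take $r=t=p=1$ and let $q\to0$ through points where $m(q)=\kappa$. This gives $\lambda\ge\kappa$. Next take $q=1$ and $m(p)=\kappa$, and let $t\to0$ through points where $m(t)=1$. This gives $Cr\ge\lambda\kappa(r-1)$ for every $r$. Hence $C\ge\kappa^2$, and the upper bound is attained.

## IV. Consequences for Least Squares, Cross Entropy, and Burg Entropy

Let $\Theta=(0,\infty)$, and consider the entropy methods with
$$j(y)=(y^\beta-1)/\beta,\qquad-1\le\beta\le1,$$
where $j(y)=\ln y$ for $\beta=0$. The values $\beta=1,0,-1$ give least squares, minimum cross entropy, and the Itakura–Saito form of Burg's method. The values $\beta=1/2,1/3,\dots$ give the methods of [1, Example 4]. The functions $b$, $L_C$ and $U_C$ are homogeneous of degree $1+\beta$.

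For $C>1$ and $\beta>-1$, the function
$$\psi(a)=1-j\big(1/(Ca)\big),\qquad a>0,$$
is strictly concave. The difference $\psi(a)-a$ is positive at $1/C$ and at $1$, and negative near $0$ and near $\infty$. So $\psi$ has exactly two fixed points, and they satisfy $a_-<1/C<1<a_+$.

*Theorem 3:* Let $C>1$.

a) If $-1<\beta\le1$, then $a_-b\le L_C\le U_C\le a_+b$. Every $f$ with $\Gamma(f,h)\le C$ therefore satisfies
$$\frac{\sup(f/b)}{\inf(f/b)}\le\frac{a_+}{a_-},$$
and equality holds for some such $f$.

b) If $\beta=-1$, then $L_C(y,z)\le1/(C-1)$ for $z>y$, while
$$\ln U_C(y,z)\sim\sqrt{2\ln C\,\ln(z/y)}\qquad(z/y\to\infty).$$
Both integrands have factor at most $C$, and neither is comparable with any Bregman integrand.

*Proof:* a) Fix $y\ne z$ and put $B(\sigma)=b(y,y+\sigma(z-y))$ for $0<\sigma\le1$. By (4),
$$\frac{B(\sigma)}{\sigma^{1+\beta}}=(z-y)^2\int_0^1\tau\,\big(y/\sigma+\tau(z-y)\big)^{\beta-1}d\tau,$$
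which is nondecreasing in $\sigma$. For $s=y+\theta(z-y)$ with $0<\theta<1$, integration by parts gives
$$|y-z|\,\Delta(s,z)=\int_\theta^1\frac{dB(\sigma)}{\sigma}=B(1)-\frac{B(\theta)}{\theta}+\int_\theta^1\frac{B(\sigma)}{\sigma^2}\,d\sigma. \tag{13}$$
By the monotonicity just noted, the last integral is at most $-j(\theta)B(1)$ and at least $j(1/\theta)B(\theta)/\theta$.

With $\theta=1/(Ca_+)$, the first estimate turns (13) into
$$|y-z|\,\Delta(s,z)\le a_+\big[b(y,z)-C\,b(y,s)\big].$$
Apply this along $s_i=y+\theta^i(z-y)$. The first $n$ terms of the upper sum telescope to at most $a_+b(y,z)$. A final step from $s_n$ to $y$ adds $(C\theta)^n|y-z|\Delta(y,s_n)$, which tends to zero. Hence $U_C\le a_+b$.

With $\theta=Ca_-$, the second estimate turns (13) into
$$|y-s|\,\Delta(s,z)\ge a_-\big[C\,b(y,z)-b(y,s)\big].$$
The first $n$ terms of the corresponding lower sum total at least $a_-[b(y,z)-C^{-n}b(y,s_n)]$. Hence $L_C\ge a_-b$.

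We next show that both bounds are approached as $y/z\to0$. Put $b_0(t)=t^{1+\beta}/(1+\beta)$, so that $b(y,1)\to b_0(1)$ as $y\to0$. For $a>0$, differentiation gives
$$\min_{t>0}\big[Ca\,b_0(t)-j(t)\big]=\psi(a)\,b_0(1), \tag{14}$$
the minimum being at $t=1/(Ca)$. For any chain from $1$ to $y<1$, use (14) with $a=a_-$ and $t=s_{i-1}/s_i$, and multiply by $s_i^{1+\beta}$. The result is
$$s_i\,\Delta(s_i,s_{i-1})\le a_-\big[C\,b_0(s_{i-1})-b_0(s_i)\big].$$
Telescoping gives $L_C(y,1)\le a_-b_0(1)$. Thus $L_C/b\to a_-$.

Let $a_*=\liminf_{y\to0}U_C(y,1)/b_0(1)$, so that $1\le a_*\le a_+$, and take $0<a<a_*$. By homogeneity there is $M$ such that $U_C(y,t)\ge a\,b_0(t)$ whenever $t\ge My$. Hence $U_C(y,t)\ge a\,b_0(t)-a\,b_0(My)$ for all $t\ge y$. From (10) and (14),
$$U_C(y,1)\ge(1-y)\,\psi(a)\,b_0(1)-Ca\,b_0(My).$$
Letting $y\to0$ and then $a\to a_*$ gives $a_*\ge\psi(a_*)$. Since $\psi(a)>a$ on $[1,a_+)$, we have $a_*=a_+$. Thus $U_C/b\to a_+$.

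Finally, (7) is a separate condition for each $y$. It is therefore satisfied by the integrand equal to $L_C$ for $y<1$ and to $U_C$ for $y\ge1$. This integrand gives equality.

b) By homogeneity take $y=1$, and let $z>1$. The $i$th term of a lower sum is $C^{-i}(s_i-1)(1/s_i-1/s_{i-1})\le C^{-i}$. This proves the bound on $L_C$.

The $i$th term of an upper sum is
$$C^{i-1}\,(1-1/s_{i-1})\,(s_{i-1}/s_i-1). \tag{15}$$
Let $n=\lceil\sqrt{2\ln z/\ln C}\,\rceil$. Since $C^{n(n+1)/2}\ge z$, there is a chain of $n$ steps with $s_{i-1}/s_i\le C^{n-i+1}$. Therefore $U_C(1,z)\le nC^n$.

Conversely, let a chain from $z\ge2$ have upper sum $M$, and let $N$ be the first index with $s_N<2$. The terms with $i\ge N$ total at least $C^{N-1}b(1,2)$, and $b(1,2)=\ln2-\frac12>\frac16$. So $C^{N-1}\le6M$. For $i\le N$, (15) now gives
$$s_{i-1}/s_i\le1+2MC^{1-i}\le8MC^{1-i}.$$
Taking logarithms and summing,
$$\ln(z/2)\le\frac{(\ln 8M)^2}{2\ln C}+\ln 8M .$$
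Together with the upper estimate, this proves the asymptotic formula.

Since $b(y,z)\sim\ln(z/y)$, neither $L_C$ nor $U_C$ is comparable with $b$. To exclude other Bregman integrands, use the chains $z,\sqrt{yz},y$ and $z,y$, which give
$$C^{-1}\big(\sqrt{y/z}-1\big)^2\le L_C\le U_C\le(y-z)^2/(yz).$$
Both integrands are thus comparable with $|y-z|\Delta(y,z)$ on $\frac12\le y/z\le2$. Suppose one of them were comparable with the Bregman integrand of a function $j_1$. Adding the values at $(y,z)$ and $(z,y)$ shows that the increments of $j_1$ and $j$ are comparable on such intervals, and hence on all intervals. By (4), the Bregman integrand of $j_1$ would be comparable with $b$, a contradiction. Q.E.D.

For least squares, $a_\pm=1\pm\sqrt{1-1/C}$. For cross entropy, $a_\pm$ are the two roots of $a-\ln a=1+\ln C$. By the Corollary, the failure of comparability in part b) cannot occur when the method minimizes the distortion that measures the error.

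*Example 3:* For any entropy method, let $W(y,z)$ be the maximum of $|y-\xi|\Delta(\xi,z)$ over $\xi$ between $y$ and $z$. This is the distance associated with the Fitzpatrick function of $j$ [13], [14]. It satisfies (7) with $C=2$. Indeed, each term in the numerator on the left is at most $W(y,z)$, and the right half follows by splitting $\Delta(\xi,z)$ at $s$. For Burg's method, $W=(\sqrt{y/z}-1)^2$. Whatever the constraints, that method therefore minimizes $\int(\sqrt{R/T}-1)^2dx$ over $\boldsymbol T$ within a factor of two.

## V. Exact Orthogonality for a Single Constraint Set

For $C>1$, one constraint set is not enough to give the preceding bounds. Take $\Theta=(0,\infty)$, $h=y-p$, $G=\{1\}$, and $f=|y-z|^\nu$ with $\nu\ge1$. Then $R-\tilde Q$ is $R-T$ minus its mean. Subtracting the mean has norm 1 on $L^2$, and norm at most 2 on $L^1$ and $L^\infty$. The Riesz–Thorin theorem gives $\Gamma(f,h;G)\le2^{|\nu-2|}$. Yet $\Gamma(f,h)=\infty$ for $\nu\ne2$, by Theorem 3a).

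For $C=1$, any one constraint set determines the form of both the distortion and the reconstructions.

*Theorem 4:* Fix $G$. Then $\Gamma(f,h;G)=1$ if and only if there is a continuous strictly increasing $j$ such that $f$ is the integrand (4) and
$$j(T)-j(P)\in V\quad\text{for every admissible }P\text{ and every }T\in\boldsymbol T. \tag{16}$$
Each $T\in\boldsymbol T$ then minimizes $D(\cdot,P)$ among admissible functions with the same data.

*Proof:* Sufficiency and the last assertion follow by integrating (5), as in [1].

For necessity we use Lyapunov's theorem that the range of a finite nonatomic measure with values in Euclidean space is convex [15, Theorem 5.5]. For each $\omega\in[0,1]$, it provides a set $E$ with $\int_Eg_k\,dx=\omega\int g_k\,dx$ for all $k$. The function equal to $r_1$ on $E$ and $r_2$ elsewhere has the data of the constant $q=\omega r_1+(1-\omega)r_2$. For a constant prior, all constants in $\Theta$ belong to $\boldsymbol T$. Hence, for every $t$,
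$$\omega f(r_1,q)+(1-\omega)f(r_2,q)\le\omega f(r_1,t)+(1-\omega)f(r_2,t). \tag{17}$$

That (17) leads to the Bregman form is essentially Savage's theorem [5]–[7]. Appendix III gives a proof under Condition 1. It yields $f(y,z)=J(y)-J(z)-(y-z)j(z)$, where $J$ is strictly convex and $j(z)$ is a subgradient of $J$ at $z$. Thus $j$ is strictly increasing and $f$ satisfies (5). It remains to prove (16) and the continuity of $j$.

Let $T\in\boldsymbol T$, and define $T_0=P,T_1,\dots,T_n=T$ by $h(T_i,P)=(i/n)h(T,P)$. These functions are measurable, belong to $\boldsymbol T$, and at each point move monotonically from $P$ to $T$. Let $\varphi$ be bounded and orthogonal to $V$. Choose $\delta>0$, independent of $i$ and $n$, so that $T_i\pm\delta\varphi$ is admissible.

Apply (3) with $C=1$ to $R=T_{i-1}\pm\delta\varphi$, comparing $T_{i-1}$ with $T_i$. By (5),
$$\delta\Big|\int\varphi\,\big(j(T_i)-j(T_{i-1})\big)dx\Big|\le D(T_{i-1},T_i)\le\int(T_i-T_{i-1})\big(j(T_i)-j(T_{i-1})\big)dx .$$
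Summing over $i$,
$$\delta\Big|\int\varphi\,\big(j(T)-j(P)\big)dx\Big|\le\int\max_i|T_i-T_{i-1}|\;|j(T)-j(P)|\,dx .$$
The inverse of each $h(\cdot,p)$ is continuous, so the right side tends to zero as $n\to\infty$, by bounded convergence. Taking for $\varphi$ the component of $j(T)-j(P)$ orthogonal to $V$ proves (16).

Now take $E$ with $\omega=\frac12$, so that $2\cdot1_E-1$ is orthogonal to $V$. Let $P$ equal $p_1$ on $E$ and $p_2$ elsewhere. For small $c$, let $T$ take the corresponding values $t_1,t_2$ determined by $h(t_i,p_i)=c$. Then $T\in\boldsymbol T$, and (16) gives
$$j(t_1)-j(p_1)=j(t_2)-j(p_2).$$
Choose $p_2$ to be a point of continuity of $j$, and let $c\to0$ from either side. It follows that $j$ is continuous at the arbitrary point $p_1$. Q.E.D.

Under the hypotheses of [1], with $h=f_y$, the function $j$ has the continuous positive derivative $f_{yy}$. This recovers [1, Theorem 1].

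## VI. Summary

For integral distortions and continuous pointwise monotone methods, directed orthogonality within a factor $C$, over all constraint sets, is equivalent to one pointwise inequality. For an entropy method its extreme solutions are weighted Darboux sums, which coincide with the Bregman integral at $C=1$. They give the best stability constants for the power entropies with $-1<\beta\le1$, and they show that Burg's method is nearly optimal in distortions comparable with no Bregman distance. When $C=1$, one constraint set forces both the Bregman form and minimum distance reconstruction, without smoothness or convexity assumptions on the distortion.

## Appendix I: Proof of the Fundamental Lemma

a) Suppose that (6) holds. Substitute $P(x),\tilde Q(x),R(x),T(x)$ for $p,q,r,t$ and integrate. The last term vanishes, because $h(T,P)-h(\tilde Q,P)\in V$ and $R-\tilde Q$ is orthogonal to $V$. This gives (3).

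b) Conversely, assume (3) for all constraint sets of at most three functions. To each $c=(p,q,r,t)\in\Theta^4$ attach
$$u=h(q,p),\qquad v=h(t,p),$$
$$\alpha(c)=f(r,q)-Cf(r,t),\qquad X(c)=(r-q)(1,u,v)\in\mathbb R^3 .$$
We claim that, for finitely many $c_i$ and weights $w_i>0$,
$$\sum w_iX(c_i)=0\quad\Longrightarrow\quad\sum w_i\alpha(c_i)\le0. \tag{A1}$$
Partition $\Omega$ into sets with measures proportional to the $w_i$. Let $P,\tilde Q,R,T$ take the values $p_i,q_i,r_i,t_i$ on the $i$th set, and put $G=\{1,h(\tilde Q,P),h(T,P)\}$. Then $\tilde Q,T\in\boldsymbol T$. The hypothesis of (A1) says that $R$ and $\tilde Q$ have the same data, and its conclusion is (3).

c) The convex cone $Y$ generated by the vectors $X(c)$ is a linear subspace, since $r-q$ can take either sign when $p,q,t$ are fixed. For $\xi\in Y$ put
$$\pi(\xi)=\sup\Big\{\sum w_i\alpha(c_i):\ w_i\ge0,\ \sum w_iX(c_i)=\xi\Big\}.$$
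This function is superadditive, positively homogeneous, and nowhere $-\infty$. By (A1), $\pi(0)=0$. Hence $\pi(\xi)+\pi(-\xi)\le0$, and $\pi$ is finite. The Hahn–Banach theorem, applied to the sublinear function $-\pi$, gives a linear functional dominating $\pi$. So there are constants $\lambda,\mu,\nu$ such that, for every $c$,
$$f(r,q)\le Cf(r,t)+(r-q)\big[\lambda(v-u)+\mu u+\nu\big]. \tag{A2}$$

d) With $r=t\ne q$, (A2) shows that the bracket has the sign of $t-q$. Letting $t\to q$ from both sides gives $\mu u+\nu=0$. Since $u=h(q,p)$ is not constant, $\mu=\nu=0$. The same sign condition then gives $\lambda>0$, and $F=f/\lambda$ satisfies (6).

## Appendix II: The Bound on $\kappa$

Assume (6). Let $\eta\ge0$ be continuously differentiable, not identically zero, and supported in the interior of a compact interval $S\subset\Theta$. For small $\epsilon$ put
$$\phi(\epsilon)=\int\eta(s)F(s+\epsilon,s)\,ds,\qquad m_p=\int\eta(s)\,d_sh(s,p)=-\int\eta'(s)h(s,p)\,ds>0 .$$

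a) With $q=s$ and $r=t=s+\epsilon$, (6) gives $F(s+\epsilon,s)\le\epsilon\,[h(s+\epsilon,p)-h(s,p)]$. The integral of the bracket over $S$ is $O(|\epsilon|)$, so
$$\int_SF(s+\epsilon,s)\,ds=O(\epsilon^2). \tag{A3}$$
In particular, the two-sided upper limit $A=\limsup_{\epsilon\to0}2\phi(\epsilon)/\epsilon^2$ is finite. It does not depend on $p$.

b) Fix a real $\zeta$. In (6) put $q=s$, $r=s+\epsilon$, $t=s+\zeta\epsilon$, and integrate against $\eta$. By translation, (A3), and the Lipschitz continuity of $\eta$,
$$\int\eta(s)F(s+\epsilon,s+\zeta\epsilon)\,ds=\phi\big((1-\zeta)\epsilon\big)+O(|\epsilon|^3).$$
Translation also gives
$$\int\eta(s)\big[h(s+\zeta\epsilon,p)-h(s,p)\big]ds=\zeta\epsilon\,m_p+o(\epsilon).$$
Dividing by $\epsilon^2$ and taking upper limits, we obtain
$$\tfrac12A\le\tfrac12CA(1-\zeta)^2+m_p\zeta\qquad\text{for all real }\zeta .$$

c) A negative $\zeta$ shows that $A>0$. By homogeneity, the inequality in (12) then holds with $a=m_p/A$, for every $p$. Consequently
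$$m_p\le(\sqrt C+\sqrt{C-1})^2\,m_{p'}$$
for all $p,p'$ and all $\eta$. Letting $\eta$ approach the indicator of an interval gives $\kappa\le(\sqrt C+\sqrt{C-1})^2$.

## Appendix III: The Mean Property Without Smoothness

Assume (17), and fix $y_0<y<y_1$ in $\Theta$. For $z\in(y_0,y_1)$, let $\ell_z$ be the affine function agreeing with $f(\cdot,z)$ at $y_0$ and $y_1$. Denote its slope by $-k(z)$, and put $e(z)=f(y,z)-\ell_z(y)$.

Let $q,t\in(y_0,y_1)$. With $r_1=y_0$ and $r_2=y_1$, (17) gives $\ell_t(q)-\ell_q(q)\ge0$. This quantity and the one obtained by exchanging $q$ and $t$ have sum $(t-q)(k(t)-k(q))$. Hence each is at most that sum.

Next take $r_1=y$, and let $r_2$ be whichever of $y_0,y_1$ places $q$ between $r_1$ and $r_2$. Then (17) gives
$$\omega\,\big(e(q)-e(t)\big)\le\ell_t(q)-\ell_q(q).$$
For $q$ in a compact subinterval of $(y_0,y_1)$, the weight $\omega$ is at least some $\omega_0>0$. On that subinterval, by symmetry,
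$$\omega_0\,|e(q)-e(t)|\le(t-q)\big(k(t)-k(q)\big).$$
Applying this to $n$ equal steps from $q$ to $t$ and summing divides the right side by $n$. Thus $e$ is constant.

Since $y_0,y,y_1$ were arbitrary, $f(\cdot,z)-f(\cdot,z_0)$ is affine on $\Theta$ for all $z,z_0$. Put $J=f(\cdot,z_0)$. Because $f(z,z)=0$, there is a number $j(z)$ with
$$f(y,z)=J(y)-J(z)-(y-z)j(z).$$
Positivity off the diagonal says that $J$ has a strictly supporting line of slope $j(z)$ at every $z$. Hence $J$ is strictly convex and $j(z)$ is a subgradient.
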